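# Optimal Inputs for Quasi Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Shirodkar and Meyn drive their deterministic form of stochastic approximation with a triangular wave. We ask whether another input would do better, when the gain is non-negative and the estimate is a convex average of the trajectory. In continuous time, for scalar root finding with a convex mean field and bounded additive noise, the minimax error after $N$ sweeps is asymptotic to an explicit constant times $N^{-2}$, and the triangular wave attains this constant. The order $N^{-2}$ is also a barrier for linear problems. In discrete time, with gains at most one, there is a quadratic problem on which no input improves on the wave's rate $1/n$.

Linear problems in discrete time are different. With a stepwise gain of order $n^{-\delta}$, $0<\delta<1$, and an equal-weight tail average, a single input gives error $O(\exp(-c\log^2n/\log\log n))$ at the times $n=2^j$, on every stable linear problem with analytic coefficients. For this algorithm the rate is optimal up to the value of $c$, in the worst case over all dimensions.

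## I. Introduction

Stochastic approximation [1] finds a root $\theta^*\in\mathbb R^d$ of a mean vector field $\bar f(\theta)=\mathsf E[f(\theta,\zeta)]$ by means of the recursion
$$\theta_{k+1}=\theta_k+a_kf(\theta_k,\xi_k).\tag{1}$$
Classically the inputs $\xi_k$ are independent copies of $\zeta$. A user who generates the inputs is free to make them deterministic. We take $\zeta$ uniform on $[0,1]^m$, with $m=1$ except in Section IV. Other scalar distributions are absorbed into $f$ through the inverse distribution function.

Shirodkar and Meyn [2] studied the quasi-stochastic approximation (QSA) equation
$$\tfrac{d}{dt}\theta(t)=a(t)f(\theta(t),\xi(t)),\tag{2}$$
and obtained the rate $1/t$ for linear models with additive noise. Both of their examples use a triangular wave. We normalize it to have period 2, with $\Delta(t)=|t|$ for $|t|\le1$. They observe a cancellation between the two halves of a period. They also run (1) on samples of the wave, leaving the period to be found by experiment.

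*Is the triangular wave the best input, and is the answer the same for (1) as for (2)?*

We allow the estimate to be any *average* of the trajectory, meaning its integral against a probability measure on the elapsed time. This includes the last iterate and Polyak–Juditsky averaging [3]. It excludes the signed weights of Richardson extrapolation [4]. Under the assumptions of the theorems cited, the best worst-case errors are as follows.

| Algorithm and problem | Best error | Triangular wave optimal? |
|---|---|---|
| (2), scalar convex, bounded additive noise, $N$ sweeps (Thm. 2.1) | explicit constant $\times\,N^{-2}$ | Yes, with the constant |
| (2), smooth, linear or not, input of bounded speed (Thm. 2.4) | order $t^{-2}$ | Yes, in order |
| (1), smooth nonlinear, gains at most one (Thm. 3.1) | order $n^{-1}$ | Yes, in order |
| (1), linear analytic, prescribed gain and average, $n=2^j$, dimension unrestricted (Thm. 4.1) | $\exp(-\Theta(\log^2n/\log\log n))$ | No |

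Neither algorithm dominates the other. Sampling loses an order on nonlinear problems, and it removes the polynomial barrier on linear ones.

Low-discrepancy inputs for (1) go back to [5]. The rate $1/t$ for nonlinear QSA is developed in [6]. The closest work is that of Lauand and Meyn [7], who ask for the optimal rate of (2). They obtain $O(t^{-2\rho})$ for each $\rho<1$ by averaging, with multidimensional sinusoidal inputs. Theorem 2.4 shows that the exponent 2 cannot be exceeded, and attains it for scalar inputs.

The mechanisms in Section II are familiar from splitting methods. Symmetric schemes have order two [8], and positive schemes have order at most two [9], [10]. In [11] this restriction is traced to a positive quadratic functional. Those are order conditions for a fixed scheme. Here we obtain a sharp constant over all gains, inputs and horizons.

In discrete time, [12] and [13] give lower bounds for gradient methods that use a constant step and pass through a finite data set in permutations. Reversal of alternate passes is analyzed in [12], which also finds exponentially fast orderings in dimension one that depend on the problem. It is shown in [14], for a gradient-free method, that exploration with zero asymptotic covariance creates a bias proportional to the gain. Proposition 4.2 is a deterministic instance of that effect. Theorem 3.1 places no restriction on the input, and Theorem 4.1 uses one input for all problems.

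The construction in Section IV borrows three ideas: the perturbation expansion of [15], the matching of iterated integrals in cubature on Wiener space [16], and the use of a topological argument to obtain equal weights, as for spherical designs [17]. That a deterministic input to a recursion should imitate independence is also the premise of [18].

Section II treats the differential equation. Sections III and IV treat nonlinear and linear recursions. Section V returns to the examples of [2], and Section VI concludes.

## II. Rates in Continuous Time

The lower bounds use the time scale $u=\int_0^ta$, on which (2) has unit gain. The input is then composed with a nondecreasing function. This increases neither its total variation nor its number of level crossings.

### A. The exact constant

Let $d=1$ and $f(\theta,x)=h(\theta)+g(x)$. Fix $\sigma>0$ and assume:

(A1) The function $h$ is $C^2$ and convex on $J=[p,q]$, with $h'<0$, $h(p)\ge\sigma$ and $h(q)\le-\sigma$. At its root, $c:=h''(\theta^*)>0$. We write $\lambda=-h'(\theta^*)$.

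(A2) The function $g\colon[0,1]\to[-\sigma,\sigma]$ is Borel measurable with zero mean.

The interval $J$ is then invariant for (2). Concave $h$ is covered by reflection.

A *design with $N$ sweeps* consists of a horizon $T$, an integrable gain $a\ge0$, a probability measure $\pi$ on $[0,T]$, and an input that is monotone on each of $N$ closed intervals covering $[0,T]$. It may depend on $h$, $\sigma$ and $N$. Its *risk* is the supremum of $|\int\theta\,d\pi-\theta^*|$ over $\theta(0)\in J$ and $g$ satisfying (A2).

*Theorem 2.1:* Under (A1), the infimum $R_N$ of the risk over designs with $N$ sweeps satisfies
$$\lim_{N\to\infty}N^2R_N=\frac{9c\sigma^2}{8\lambda^3}.\tag{3}$$
The same limit holds for the risk of the design
$$T=N,\qquad\xi=\Delta,\qquad a(t)=\frac{3}{\lambda(1+t)},\qquad\pi=\text{law of }N-U_1-U_2,\tag{4}$$
where $U_1,U_2$ are independent and uniform on $[0,2]$.

We take $\theta^*=0$ and prove two lemmas. For the first, let $g=\sigma$ on $(\frac12,1]$ and $g=-\sigma$ elsewhere. Let $\theta^\pm$ be the solutions with noise $\pm g$ and initial condition $q$.

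*Lemma 2.2:* Uniformly over designs with $N$ sweeps and over $t\le T$,
$$\tfrac12(\theta^+(t)+\theta^-(t))\ge(1-o(1))\frac{9c\sigma^2}{8\lambda^3N^2}.$$

*Proof:* Put $s=(\theta^++\theta^-)/2$ and $y=(\theta^+-\theta^-)/2$. Fix $\epsilon\in(0,1)$. By Taylor's theorem and convexity there is $\rho>0$ such that $\rho\max|h'|\le\epsilon\sigma$ and
$$h(\theta)+\lambda\theta\ge(1-\epsilon)\tfrac c2\min(\theta^2,2\rho^2),\qquad\theta\in J.$$
Since $(\theta^+)^2+(\theta^-)^2\ge2y^2$, on the time scale $u$ we have
$$s'\ge-\lambda s+(1-\epsilon)\tfrac c2\min(y^2,\rho^2),\qquad|y'-g(\xi)|\le|y|\max|h'|.\tag{5}$$

Let $I$ be an interval on which $g(\xi)$ is constant, with $\sigma|I|\le2\rho$. While $|y|\le\rho$, the derivative $y'$ has a fixed sign and magnitude at least $\sigma_1=(1-\epsilon)\sigma$. So for $b\le\rho$, the time in $I$ at which $|y|<b$ is at most $2b/\sigma_1$. Hence
$$\int_I\min(y^2,\rho^2)\ge\int_0^{\sigma_1|I|/2}2b\Big(|I|-\frac{2b}{\sigma_1}\Big)db=\frac{\sigma_1^2|I|^3}{12}.\tag{6}$$

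Fix $0<\eta\le2\rho/\sigma$ and a positive integer multiple $R$ of $\eta$. If $u\le R$, then $s(u)\ge qe^{-\lambda R}$, which suffices for large $N$.

Otherwise, cut $[u-R,u]$ into intervals of length $\eta$, and cut again wherever $g(\xi)$ changes sign. There are at most $N$ sign changes, and so at most $N'=N+R/\eta$ intervals. Let $w_I=\inf_{v\in I}e^{-\lambda(u-v)}$. Hölder's inequality gives
$$\sum_Iw_I|I|^3\ge\frac{\big(\sum_Iw_I^{1/3}|I|\big)^3}{N'^2}\ge\frac{e^{-\lambda\eta}}{N'^2}\Big(\int_0^Re^{-\lambda v/3}dv\Big)^3.$$
Integrating (5) and applying (6), we obtain
$$s(u)\ge(1-\epsilon)^3\frac{c\sigma^2}{24}\cdot\frac{27}{\lambda^3}\cdot\frac{e^{-\lambda\eta}(1-e^{-\lambda R/3})^3}{N'^2}.$$
Let $N\to\infty$, and then let $\epsilon,\eta\to0$ and $R\to\infty$. ■

*Lemma 2.3:* For the design (4), uniformly in $g$ and $\theta(0)$,
$$N^2\int\theta\,d\pi\to\frac{27c}{2\lambda^3}\int_0^1\Big(\int_0^xg\Big)^2dx.$$

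*Proof:* Write $\kappa=3/\lambda$ and $\tau=1+t$. The function $G_1(t)=\int_0^tg(\Delta)$ is odd and 2-periodic, so it has zero mean. Let $G_2$ be its zero-mean antiderivative. All estimates below are uniform in $g$ and $\theta(0)$.

Write $h(\theta(t))=-\lambda_t\theta(t)$, where $\min|h'|\le\lambda_t\le\max|h'|$. Then $\eta=\theta-\kappa G_1/\tau$ satisfies
$$\eta'=-\kappa\lambda_t\eta/\tau+O(\tau^{-2}).$$
This gives $\theta\to0$. Hence $\kappa\lambda_t\to3$, and the same equation gives $\theta=O(1/\tau)$.

Now set $\psi=\theta-\kappa G_1/\tau+2\kappa G_2/\tau^2$. Substituting $h(\theta)=-\lambda\theta+c\theta^2/2+o(\tau^{-2})$ in (2) yields
$$(\tau^3\psi)'=2\kappa G_2+\tfrac12\kappa c(\tau\theta)^2+o(1).$$
The right side is bounded, so $\psi=O(\tau^{-2})$ and $\tau\theta=\kappa G_1+o(1)$. Integrating again shows that $\tau^2\psi\to\frac12\kappa^3c\int_0^1G_1^2$.

If $G$ is 2-periodic with zero mean, conditioning on $U_1$ or on $U_2$ shows that $\int G\,d\pi=\int tG\,d\pi=0$. The terms $G_1/\tau$ and $G_2/\tau^2$ therefore contribute $O(N^{-3})$. ■

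*Proof of Theorem 2.1:* Integrating Lemma 2.2 against $\pi$ gives the lower bound for one of the two noises $\pm g$. Under (A2) we have $|\int_0^xg|\le\sigma\min(x,1-x)$. The integral in Lemma 2.3 is thus at most $\sigma^2/12$, which gives the upper bound. ■

### B. General problems

The upper bounds here and in Section III are local. They rest on the following assumption.

(A3) The function $f$ is $C^3$, and the trajectory converges to a root $\theta^*$ of $\bar f$. We write $\bar A=\partial\bar f(\theta^*)$.

Conditions for convergence of (2) are given in [2]. We also use a standard comparison. Suppose that every eigenvalue of $\kappa\bar A$ has real part less than $-p$. Then
$$x_{k+1}=\big(I+k^{-1}(\kappa\bar A+o(1))\big)x_k+O(k^{-p-1})\quad\Longrightarrow\quad x_k=O(k^{-p}).\tag{7}$$
Indeed, in a suitable norm the matrix has norm at most $1-p'/k$ for some $p'>p$ and all large $k$.

For the lower bound, put $\chi(x)=(\cos2\pi x,\sin2\pi x)$ and $\theta=(z,w)\in\mathbb R^2\times\mathbb R$. Consider the linear problem
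$$f(\theta,x)=\big(-z+\chi(x),\ -w+\langle z,\chi(x)\rangle\big).\tag{8}$$
Its mean field is $-\theta$, so $\theta^*=0$.

*Theorem 2.4:*

(i) Let $\xi=\Delta$ and $a(t)=\kappa/(1+t)$. Suppose that (A3) holds and the eigenvalues of $\kappa\bar A$ have real part less than $-2$. Then $\theta(2k)-\theta^*=O(k^{-2})$ for integers $k\to\infty$.

(ii) Start (8) at $z=0$, $w=1$. For every integrable gain $a\ge0$ and every input of total variation $V$ on $[0,T]$, every average over $[0,T]$ has error at least $10^{-6}(1+V)^{-2}$.

Note that $V\le N$ for an input with $N$ sweeps, and $V=O(T)$ for an input of bounded speed.

*Proof:* (i) On $[2k,2k+2]$, put $\alpha=a(2k+1)$ and $\theta=\theta(2k)$. The input is symmetric about the midpoint, so the linear term in the Taylor expansion of $a$ integrates to zero against $f(\theta,\Delta)$. Two Picard iterations give
$$\theta(2k+2)=\theta+2\alpha\bar f(\theta)+\alpha^2\iint_{0<s'<s<2}\partial f(\theta,\Delta(s))f(\theta,\Delta(s'))\,ds'ds+O(k^{-3}).$$
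By the same symmetry, the double integral is half of the integral over the square. It therefore equals $2\,\partial\bar f(\theta)\bar f(\theta)$, which vanishes at $\theta^*$. Since $2\alpha=\kappa/(k+1)$, (7) applies with $p=2$.

(ii) On the time scale $u$, the function $Q=w-\frac12\|z\|^2$ satisfies $Q'=-Q+\frac12\|z\|^2$. Hence
$$w(u)\ge Q(u)=e^{-u}+\tfrac12\int_0^ue^{-(u-v)}\|z(v)\|^2dv.\tag{9}$$
This suffices if $u\le1$. Otherwise divide $[u-1,u]$ into $M=\lfloor12V\rfloor+1$ equal intervals. On at least half of them the input oscillates by at most $1/6$.

On such an interval there is a unit vector $\omega$ with $\langle\omega,\chi(\xi)\rangle\ge\frac12$. Measuring $v$ from its left end, we have $(e^v\langle\omega,z\rangle)'\ge\frac12$. The integral of $\|z\|^2$ over the interval is thus at least $e^{-2}/(48M^3)$. By (9),
$$w(u)\ge\frac1{192e^3M^2}\ge\frac{10^{-6}}{(1+V)^2}.$$
This holds at every time, and so for every average. ■

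## III. Rates for Nonlinear Recursions

A step of (1) changes $\frac12\|z\|^2$ by a term that has no counterpart in (2). If $z_{k+1}=z_k+a_k(\chi_k-z_k)$ with $\chi_k=\chi(\xi_k)$, then
$$\tfrac12\|z_{k+1}\|^2=\tfrac12\|z_k\|^2+a_k\langle z_k,\chi_k\rangle-a_k\|z_k\|^2+\tfrac12a_k^2\|\chi_k-z_k\|^2.\tag{10}$$
The following problem, with $\theta=(z,w,v)\in\mathbb R^4$, detects the last term:
$$f(\theta,x)=\big(-z+\chi(x),\ -w+\|z\|^2-\langle z,\chi(x)\rangle,\ -v+w+\tfrac12\|z\|^2\big).\tag{11}$$
Here $\theta^*=0$, the mean flow is globally asymptotically stable, and all eigenvalues of $\bar A$ equal $-1$.

*Theorem 3.1:*

(i) Let $\xi_k=\Delta(2k\omega)$ with $\omega=(\sqrt5-1)/2$, and let $a_k=\min\{1,\kappa/(1+k)\}$. Suppose that (A3) holds and the eigenvalues of $\kappa\bar A$ have real part less than $-1$. Then $\theta_n-\theta^*=O(1/n)$.

(ii) Start (11) at $z=0$, $w=v=\frac12$. For every input sequence and all gains $a_k\in[0,1]$, every average of $\theta_0,\dots,\theta_n$ has error at least $1/(2n+2)$.

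Part (ii) holds path by path, so it also covers inputs and gains that are random or chosen by feedback. Part (i) is the usual argument with Poisson's equation, included for completeness.

*Proof:* (i) The $j$th Fourier coefficients of $y\mapsto f(\theta,\Delta(2y))$ and of its $\theta$-derivative are $O(j^{-2})$, locally uniformly in $\theta$. For the golden ratio, $\sum_{1\le j\le K}|1-e^{2\pi ij\omega}|^{-1}=O(K\log K)$. Dividing coefficients therefore gives a solution of
$$\hat f(\theta,y)-\hat f(\theta,y+\omega)=f(\theta,\Delta(2y))-\bar f(\theta)$$
that is locally bounded and locally Lipschitz in $\theta$, uniformly in $y$. The sequence $\eta_k=\theta_k+a_k\hat f(\theta_k,k\omega)$ satisfies $\eta_{k+1}=\eta_k+a_k\bar f(\eta_k)+O(k^{-2})$. Apply (7) with $p=1$.

(ii) Put $Q_k=w_k+\frac12\|z_k\|^2$. By (10),
$$Q_{k+1}=(1-a_k)Q_k+\tfrac12a_k\|z_k\|^2+\tfrac12a_k^2\|\chi_k-z_k\|^2\ge(1-a_k)Q_k+\tfrac14a_k^2,$$
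because $a_k\ge a_k^2$ and $\|z\|^2+\|\chi-z\|^2\ge\frac12$.

If $Q_k\ge1/j$ with $j\ge2$, minimizing over $a_k$ gives $Q_{k+1}\ge1/j-1/j^2\ge1/(j+2)$. Thus $Q_k\ge1/(2k+2)$ for all $k$. Finally, $v_{k+1}=(1-a_k)v_k+a_kQ_k$, so $v_k\ge1/(2n+2)$ for every $k\le n$. ■

## IV. Rates for Linear Recursions

Now let $m\ge1$ and $f(\theta,x)=A(x)\theta+b(x)$. Norms are Euclidean and operator norms. For $\beta\ge4$, let $\mathcal L(\beta)$ be the class of such problems, in all dimensions $d$, that satisfy:

(A4) The functions $A$ and $b$ extend holomorphically to the points of $\mathbb C^m$ whose coordinates are within $1/\beta$ of $[0,1]$, and have norm at most $\beta$ there.

(A5) The mean $\bar A$ of $A$ satisfies $\theta^{\mathsf T}\bar A\theta\le-\|\theta\|^2/\beta$ for all $\theta$.

By Lyapunov's equation, any problem with real-analytic coefficients on the closed cube and Hurwitz $\bar A$ lies in some $\mathcal L(\beta)$ after a linear change of coordinates. The individual matrices $A(x)$ need not be stable.

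Fix $\delta\in(0,1)$. Throughout this section $n$ is a power of two. We use (1) with $a_0=1$ and
$$a_k=n^{-\delta}\quad(n/2\le k<n),\qquad\bar\theta_n=\frac4n\sum_{3n/4\le k<n}\theta_k.\tag{12}$$
The range $n/2\le k<n$ is called an *epoch*. Only the input remains to be chosen.

*Theorem 4.1:* There are $c_0,C_0>0$, depending only on $\delta$ and $m$, with the following properties.

(i) There is one sequence $\xi_k\in[0,1]^m$ such that, for every $\beta$, every problem in $\mathcal L(\beta)$, every $\theta_0$ and all $n\ge4$,
$$\|\bar\theta_n-\theta^*\|\le C(\beta,\delta,m)(1+\|\theta_0\|)\exp\Big(-c_0\frac{\log^2n}{\log\log n}\Big).$$

(ii) For every large $n$ there is a problem in $\mathcal L(4)$, of dimension depending on $n$, such that for $\theta_0=0$ and every input,
$$\|\bar\theta_n-\theta^*\|\ge\exp\Big(-C_0\frac{\log^2n}{\log\log n}\Big).$$

Before proving this, we show that the customary inputs cannot serve in (i).

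*Proposition 4.2:* Let $m=1$. Suppose that $\|\sum_{k\in I}\chi(\xi_k)\|=O(|I|^\gamma)$ uniformly over intervals $I$, for some $0\le\gamma<\frac12$. Then for problem (8), the last component of $\bar\theta_n$ is $-(\frac12+o(1))n^{-\delta}$.

The sampled wave of Theorem 3.1 satisfies the hypothesis with $\gamma=0$, by the proof of that theorem.

*Proof:* The iterates are bounded because $a_k\le1$. Put $\alpha=n^{-\delta}$. Summation by parts gives $z_k=O(\alpha^{1-\gamma})$ for $5n/8\le k<n$, so $\|z_k\|^2=o(\alpha)$ there. By (10), $Q_k=w_k-\frac12\|z_k\|^2$ satisfies
$$Q_{k+1}=(1-\alpha)Q_k+\tfrac12\alpha\|z_k\|^2-\tfrac12\alpha^2\|\chi_k-z_k\|^2.\tag{13}$$
Hence both $Q_k$ and $w_k$ are $-(\frac12+o(1))\alpha$ for $3n/4\le k<n$. ■

In (9), fluctuations push $w$ upward and nothing opposes them. In (13) there is an opposing term. The two effects on $w$ balance when $\|z\|^2$ is about $\alpha/2$, which is its mean under independent sampling. This suggests starting from a random input and correcting it slightly.

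### A. Construction of the input

For the epoch ending at $n$, put $\alpha=n^{-\delta}$ and
$$N=\frac n4,\quad L=\Big\lfloor\frac{\log^3n}{\alpha}\Big\rfloor,\quad K=\lceil\log^3n\rceil,\quad P=\lceil\log^4n\rceil,\quad r=\Big\lfloor\frac{c_1\log n}{\log\log n}\Big\rfloor.$$
Let $\phi_\nu$, $\nu\in\mathbb Z_+^m$, be the orthonormal product Legendre polynomials on $[0,1]^m$. Let $\mathcal N=\{\nu:0<\|\nu\|_\infty\le K\}$.

Consider $N$-periodic sequences $x=(x_k)$ in $[0,1]^m$. Given integers $k-L\le k_1<\dots<k_q<k$, define the gaps $j_i=k_{i+1}-k_i-1$, where $k_0=k-L-1$ and $k_{q+1}=k$. For $1\le q\le r$, $\nu_i\in\mathcal N$ and $0\le p_i\le P$, put
$$F_{\nu,p}(x)=\sum_{k=0}^{N-1}\ \sum_{k-L\le k_1<\dots<k_q<k}\ \prod_{i=0}^q\binom{j_i}{p_i}\prod_{i=1}^q\phi_{\nu_i}(x_{k_i}).\tag{14}$$

*Lemma 4.3:* There is $c_1=c_1(\delta,m)>0$ such that, for all large $n$, some $x$ is a common zero of the functions (14) and satisfies
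$$\Big|\alpha\sum_{k\in I}\phi_\nu(x_k)\Big|\le n^{-\delta/3}\tag{15}$$
for all $\nu\in\mathcal N$ and all intervals $I$ of at most $L$ integers.

The proof is in the Appendix. We set $\xi_k=x_k$ on the epoch, which consists of two periods. On the finitely many epochs not covered by the lemma, the input is arbitrary.

In the rest of this subsection, $C$ and the meaning of "large $n$" depend only on $\beta,\delta,m$. Put $\tilde\theta_k=\theta_k-\theta^*$, and note that $\|\theta^*\|\le\beta^2$. Each step of the epoch multiplies the vector $(\tilde\theta_k,1)$ by $M+\alpha B(x_k)$, where
$$M=I+\alpha\hat A,\qquad\hat A=\begin{pmatrix}\bar A&0\\0&0\end{pmatrix},\qquad B(x)=\begin{pmatrix}A(x)-\bar A&f(\theta^*,x)\\0&0\end{pmatrix}.$$
For large $n$, (A5) gives $\|I+\alpha\bar A\|\le e^{-\alpha/(2\beta)}$, and so $\|M\|\le1$.

The function $B$ has zero mean. Bernstein's theorem on polynomial approximation of analytic functions, applied to $y^{\mathsf T}By'$ for unit vectors $y,y'$, shows that its Legendre coefficients satisfy $\|B_\nu\|\le Ce^{-\|\nu\|_\infty/C}$. Hence $B^K=\sum_{\nu\in\mathcal N}B_\nu\phi_\nu$ satisfies
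$$\sup\|B-B^K\|\le Ce^{-K/C}.\tag{16}$$

Expand the product of the matrices $M+\alpha B(x_k)$ over $\ell$ consecutive indices. Let $Y_q(\ell)$ be the sum of the terms containing exactly $q$ factors $B$.

*Lemma 4.4:* For large $n$, any starting index and $\ell\le L$, we have $\|Y_q(\ell)\|\le\rho^q$, where $\rho=n^{-\delta/8}$.

*Proof:* Number the indices from 0, and put $S_k=\alpha\sum_{i<k}B(x_i)$. By (15) and (16), $\|S_k\|\le Cn^{-\delta/3}$ for $k\le L$. Let $y_q=\max_{\ell\le L}\|Y_q(\ell)\|$, so that $y_0\le1$, and let $y_{-1}=0$. For $q\ge1$,
$$Y_q(\ell)=\sum_{k<\ell}M^{\ell-1-k}(S_{k+1}-S_k)Y_{q-1}(k).$$
From one $k$ to the next, the power of $M$ changes by at most $C\alpha$, and $Y_{q-1}$ changes by at most $C\alpha(y_{q-1}+y_{q-2})$. Summation by parts gives
$$y_q\le Cn^{-\delta/3}(1+\alpha L)(y_{q-1}+y_{q-2})\le\tfrac12\rho^2(y_{q-1}+y_{q-2}).$$
The claim follows by induction. ■

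*Proof of Theorem 4.1(i):* We first establish stability. Over $\ell\le L$ steps of the epoch, the error undergoes an affine map $\tilde\theta\mapsto\Psi\tilde\theta+\psi$. Lemma 4.4 gives
$$\|\Psi\|\le e^{-\alpha\ell/(2\beta)}+2\rho,\qquad\|\psi\|\le2\rho.$$
For $\ell_0=\lceil4\beta/\alpha\rceil$ and large $n$, the first bound is at most $\frac12$. Composing such maps shows that, over any $j$ steps of the epoch,
$$\|\Psi\|\le4\cdot2^{-j/\ell_0},\qquad\|\psi\|\le1.\tag{17}$$
Applying (17) to whole epochs, and then within an epoch, gives $\sup_k\|\tilde\theta_k\|\le C(1+\|\theta_0\|)$.

Let $3n/4\le k<n$. The $L$ steps preceding $k$ lie in the epoch. Write $Y_q^{(k)}$ for the terms of their product. By (17) and Lemma 4.4, $\tilde\theta_k$ differs from the upper right block of $\sum_{q=1}^rY_q^{(k)}$ by at most
$$2\rho^{r+1}+C(1+\|\theta_0\|)e^{-\log^3n/C}.\tag{18}$$

In the notation of (14),
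$$Y_q^{(k)}=\alpha^q\sum_{k-L\le k_1<\dots<k_q<k}M^{j_q}B(x_{k_q})M^{j_{q-1}}\cdots B(x_{k_1})M^{j_0}.$$
Replace each $B$ by $B^K$, and each $M^j$ by $\sum_{p\le P}\binom jp\alpha^p\hat A^p$. The second replacement has error at most $\sum_{p>P}(\beta\alpha L)^p/p!\le e^{-P}$. There are at most $L^q$ terms in the sum. The total change, summed over $q\le r$, is therefore at most
$$(C\log^3n)^re^{-\log^3n/C}=n^{O(1)}e^{-\log^3n/C}.$$

After these replacements, the sum over $3n/4\le k<n$ is a linear combination of the numbers $F_{\nu,p}(x)$ with matrix coefficients. It vanishes by Lemma 4.3. Thus $\|\bar\theta_n-\theta^*\|$ obeys a bound of the form (18), and (i) holds with $c_0=\delta c_1/8$. ■

### B. The lower bound

As in the classical lower bound for cubature [19], we use the square of a function that vanishes at every node. Here the square must itself be produced by a linear recursion.

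*Proof of Theorem 4.1(ii):* The problem will depend only on the first coordinate of the input, so take $m=1$. Keep $\alpha=n^{-\delta}$, but now let $K=\lceil\log n\rceil$, and let $r$ be the least integer with $K^r\ge n$. There is an absolute constant $C_1$ such that $\sum_{\nu=1}^K|\phi_\nu|^2\le e^{2C_1K}$ within distance $\frac14$ of $[0,1]$. Put $\epsilon=e^{-C_1K}/16$.

Take an orthonormal basis $\mathbf e_w$ indexed by the words $w$ of length at most $r$ in the letters $1,\dots,K$. Let $\Pi$ be the orthogonal projection onto $\mathbf e_\emptyset^\perp$. Define
$$R(x)\mathbf e_w=\epsilon\sum_{\nu=1}^K\phi_\nu(x)\mathbf e_{w\nu}\quad(|w|<r),\qquad R(x)\mathbf e_w=0\quad(|w|=r).$$
Distinct basis vectors have orthogonal images, so $\|R\|\le1/16$ on the complex neighborhood. Put
$$G=R-\tfrac12\Pi,\qquad\mathcal G=G\otimes I+I\otimes G+\alpha G\otimes G,\qquad\mathbf o=\mathbf e_\emptyset\otimes\mathbf e_\emptyset.$$
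The range of $\mathcal G$ lies in $\mathbf o^\perp$. On that space define $f(\theta,x)=\mathcal G(x)(\mathbf o+\theta)$.

Write $\mathcal G=-\Lambda+E(x)$, where $\Lambda=\frac12(\Pi\otimes I+I\otimes\Pi)-\frac\alpha4\Pi\otimes\Pi$. Then $\Lambda\mathbf o=0$, the eigenvalues of $\Lambda$ on $\mathbf o^\perp$ lie in $[\frac12,1]$, and $\|E\|\le\frac18+\frac1{16}+\frac1{256}<\frac14$. So the problem belongs to $\mathcal L(4)$. Moreover, a step with gain $a\le1$ contracts distances by the factor $1-a/4$ and preserves the unit ball.

Let $Y=\mathbf o+\theta^*$. Since $R$ has zero mean, the equation $\bar f(\theta^*)=0$ reads $\Lambda Y=\alpha\mathsf E[R\otimes R]Y$. In coordinates this gives
$$(1-\alpha/4)Y_{w\nu,w'\nu'}=\alpha\epsilon^2\,\mathbf 1\{\nu=\nu'\}\,Y_{w,w'}.$$
On words of length $r$, the matrix $Y$ is therefore $s^r$ times the identity, with $s\ge\alpha\epsilon^2$.

Given an input, let $y_{n/2}=\mathbf e_\emptyset$ and $y_{k+1}=(I+\alpha G(\xi_k))y_k$. Because $I+\alpha\mathcal G=(I+\alpha G)\otimes(I+\alpha G)$, the sequence $y_k\otimes y_k-\mathbf o$ solves (1) on the epoch. By contraction, it is within $\exp(-n^{1-\delta}/16)$ of $\theta_k$ for $3n/4\le k<n$.

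There are $n/4<K^r$ such indices. Hence some unit vector $\omega$, supported on words of length $r$, is orthogonal to all the corresponding $y_k$. Pairing with $\omega\otimes\omega$ gives
$$\|\bar\theta_n-\theta^*\|\ge(\alpha\epsilon^2)^r-\exp(-n^{1-\delta}/16).$$
Since $\log(1/(\alpha\epsilon^2))=O(\log n)$ and $r\le1+\log n/\log\log n$, this proves (ii). ■

## V. Applications

### A. Value function approximation

In [2, Sec. IV-A], a value function is fitted by minimizing the mean-square Bellman error over a compact interval. The error at state $x$ is $\psi(x)^{\mathsf T}\theta-x^2$, where
$$\psi_i=\gamma\varphi_i+x^3\varphi_i'-\tfrac12\varphi_i'',\qquad\varphi=\big(\log(1+x^2),\ x^2/(1+x^4),\ 1\big),$$
and $\gamma>0$ is the discount rate. Gradient descent is a linear problem with $A=-\psi\psi^{\mathsf T}$.

The $\psi_i$ are analytic on $\mathbb R$. The first is unbounded, the second is bounded and nonconstant, and the third is a nonzero constant. They are therefore linearly independent on every interval, so $\bar A$ is negative definite. By Theorem 4.1, the algorithm (12) computes the best fit with an error that decays faster than any power of $n$, along $n=2^j$. The input does not depend on the basis or on the discount rate.

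### B. Root finding

The example in [2, Sec. IV-B] has $h(\theta)=1-\tan\theta$ and Gaussian noise. Theorem 2.1 does not cover Gaussian noise, so suppose instead that the noise is bounded by $\sigma\le1$. Then $h$ is concave on $[\arctan(1-\sigma),\arctan(1+\sigma)]$, with $\lambda=2$ and $|h''(\theta^*)|=4$. The minimax error of (2) is asymptotic to $9\sigma^2/(16N^2)$. It is attained by the design (4), whose gain is $3/(2(1+t))$.

## VI. Conclusions

Among convex averages, the triangular wave of [2] is optimal in continuous time: in order for smooth convergent problems with scalar input, and with the exact constant in the setting of Theorem 2.1. After sampling at a suitable irrational period, it remains optimal in order for nonlinear problems. For linear problems with analytic coefficients it is far from optimal.

Theorem 4.1 is an asymptotic existence result, and we make no claim about its performance at practical run lengths. Three questions remain:

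(i) What is the optimal rate for linear recursions when $d$ is fixed?

(ii) Is there an explicit input with the property in Theorem 4.1(i)?

(iii) What replaces the constant (3) when the noise is multiplicative or multidimensional?

## Appendix

### A. Common zeros near a random sequence

Write $\phi=(\phi_\nu)_{\nu\in\mathcal N}$. Let $\mu\ge2$ bound the norms of $\phi$ and its first two derivatives on the cube. Since $\|\phi\|\le(K+1)^m$, Markov's inequality for polynomials allows $\mu\le C_mK^{m+4}$.

A *local monomial* is a product $\prod_{k\in S}\phi_{\nu_k}(x_k)$ with $\nu_k\in\mathcal N$, where $1\le|S|\le r$ and $S$ lies in an arc of $L$ consecutive elements of $\mathbb Z_N$. Let $X$ be uniform on $([0,1]^m)^{\mathbb Z_N}$. The local monomials are orthonormal under its law.

*Lemma A.1:* Let $\mathcal V$ be a $D$-dimensional space of linear combinations of local monomials, each invariant under cyclic shifts. Put $Z=\max\{D,(2\mu)^r\}$, and suppose that $\varepsilon:=L/N\le Z^{-60}$. With probability at least $\frac12$, there is a common zero of $\mathcal V$ in the cube within Euclidean distance $Z^5$ of $X$.

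*Proof:* Note that $Z\ge4$ and $\mu\le Z/2$. Arrays are given their Euclidean norm in this proof.

*Step 1: Fourth moments.* We use a form of Bonami's inequality [20]. If $G=\sum_Tc_TT$ is a combination of monomials of degree at most $r$, a constant term being allowed, then
$$\|G\|_{L^4}^2\le\sum_T(4\mu^2)^{|T|}c_T^2\le Z^2\|G\|_{L^2}^2.\tag{19}$$
Here $|T|$ is the number of factors. To see this, suppose that $\mathsf E[U'\mid U]=0$. Then
$$\mathsf E(U+U')^4\le\mathsf E[U^4+8U^2U'^2+3U'^4]\le(\|U\|_{L^4}^2+4\|U'\|_{L^4}^2)^2.$$
Split off one variable by writing $G=U+U'$, where $U'=\sum_\nu\phi_\nu(X_k)G_\nu$ and $U,G_\nu$ do not involve $X_k$. We have $\|U'\|_{L^4}^2\le\mu^2\sum_\nu\|G_\nu\|_{L^4}^2$. Induction on the number of variables gives (19).

*Step 2: Normalization.* Let $\Sigma_k$ be the diagonal matrix with entries $x_{k,i}(1-x_{k,i})$. By Legendre's differential equation, the local monomials are orthogonal for the form $\sum_k\mathsf E[\nabla_kG^{\mathsf T}\Sigma_k\nabla_kG']$, and $T$ has squared norm at least $2|T|$.

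Choose a basis of $\mathcal V$ that is orthonormal for this form, and collect it in a map $F=\sum_Tc_TT$ with $c_T\in\mathbb R^D$. Let $\partial_kF$ be its Jacobian in $x_k$. Then
$$\sum_T|T|\|c_T\|^2\le\frac D2,\qquad\mathsf E\,\Gamma=I,\quad\text{where }\Gamma=\sum_k\partial_kF\,\Sigma_k\,\partial_kF^{\mathsf T}.$$

The map $F$ is affine in each vector $\phi(x_k)$. Let $F_S$ be its array of mixed derivatives with respect to these vectors for $k\in S$, with $F_\emptyset=F$. Then we have the exact expansion
$$F(x')=\sum_SF_S(x)\Big[\bigotimes_{k\in S}d_k\Big],\qquad d_k=\phi(x_k')-\phi(x_k).\tag{20}$$
Only sets contained in an arc of length $L$ contribute. By orthonormality,
$$\mathsf E\sum_S\|F_S\|^2=\sum_T2^{|T|}\|c_T\|^2\le Z^2.$$

Put $h_k=\|F_{\{k\}}\|$. We have $\sum_k\mathsf Eh_k^2=\sum_T|T|\|c_T\|^2$, so shift invariance gives $\mathsf Eh_k^2\le Z/N$. Applying (19) to each entry gives $\|h_k^2\|_{L^2}\le Z^3/N$.

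*Step 3: A good starting point.* The $k$th summand of $\Gamma$ has norm at most $\mu^2h_k^2$. It is independent of every summand at cyclic distance $2L$ or more. Hence
$$\mathsf E\|\Gamma-I\|^2\le4LN\mu^4Z^6/N^2\le Z^{10}\varepsilon.$$

Let $W$ be the maximum of $\sum h_k^2$ over arcs of length $L$. There are at most $2/\varepsilon$ arcs of length $2L$ such that every arc of length $L$ lies in one of them. So
$$\mathsf EW^2\le(2/\varepsilon)(2\varepsilon Z^3)^2=8Z^6\varepsilon.$$
By three applications of Markov's inequality, with probability at least $\frac12$,
$$\sum_S\|F_S\|^2\le6Z^2,\qquad\|\Gamma-I\|\le Z^{-24},\qquad W\le Z^{-25}.\tag{21}$$

*Step 4: Correction.* Fix $x$ satisfying (21). For $y\in\mathbb R^D$ with $\|y\|\le6Z$, put $v_k=\Sigma_k\partial_kF^{\mathsf T}y$. We have $\|\partial_kF^{\mathsf T}y\|\le3Z^2h_k\le1$, so $x'=x+v$ lies in the cube. Also $\|v_k\|\le3Z^2h_k$ and $\|d_k\|\le2Z^3h_k$.

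The terms of (20) with $|S|=1$ sum to $\Gamma y$, up to an error of at most
$$\sum_kh_k\tfrac\mu2\|v_k\|^2\le14Z^7\sqrt W.$$
Grouping the contributing sets with $|S|\ge2$ by their first element gives
$$\sum_S\prod_{k\in S}\|d_k\|^2\le\sum_k\|d_k\|^2\big(e^{4Z^6W}-1\big)\le192Z^{14}W.$$
By Cauchy–Schwarz and (21), these terms contribute at most $34Z^8\sqrt W$ to (20). Therefore $F(x+v)=F(x)+y+\mathcal R(y)$, where $\mathcal R$ is continuous and
$$\|\mathcal R(y)\|\le6Z^{-23}+48Z^{-9/2}\le1.$$

Since $\|F(x)\|\le3Z$, the map $y\mapsto-F(x)-\mathcal R(y)$ sends the ball of radius $6Z$ into itself. Brouwer's theorem provides a fixed point, at which $F(x+v)=0$. Finally, $\|v\|\le3\sqrt6Z^3\le Z^5$. ■

### B. Proof of Lemma 4.3

The functions (14) are shift-invariant combinations of local monomials. Their span has dimension at most $r(P+1)^{r+1}(K+1)^{mr}$. Thus $Z\le(\log n)^{C_m'r}$ for a constant $C'_m$. Choose $c_1$ so that $Z\le n^\gamma$, where $\gamma=\min(\delta,1-\delta)/100$. Since $N/L\ge n^{1-\delta}/(4\log^3n)$, Lemma A.1 applies for large $n$.

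By Hoeffding's inequality and a union bound, with probability tending to one,
$$\Big|\sum_{k\in I}\phi_\nu(X_k)\Big|\le\mu\sqrt L\log n$$
for all $\nu\in\mathcal N$ and all arcs $I$ of length at most $L$. Choose $X$ for which this bound and the conclusion of Lemma A.1 both hold, and let $x$ be the nearby zero.

Passing from $X$ to $x$ changes each of these sums by at most $\mu\sqrt LZ^5$. The left side of (15) is therefore at most
$$\alpha\sqrt L\,\mu(\log n+Z^5)\le n^{-\delta/2+\delta/20+o(1)},$$
which is less than $n^{-\delta/3}$ for large $n$. ■
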